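# The Cost of Choosing Centers in Generalized Nyström Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Nyström kernel regression (GNKR) accepts bounded kernels that are neither symmetric nor positive semi-definite. At regularization level $\lambda$, uniform and column-norm sampling can need $1/\lambda$ centers, although about $N$ suffice, where $N$ is the effective dimension. We ask how many kernel evaluations it takes to find such a small set. Existing methods read at least $\lambda^{-2}$ entries. We show that the worst-case answer is $\sqrt N/\lambda$, up to logarithmic factors, whenever $N=O(\lambda^{-1/2})$, a range that includes all trace-class kernels. The lower bound applies even to procedures that improve on uniform sampling by only a logarithmic factor. We also show that $\tilde O(N/\lambda)$ entries, at positions fixed in advance, suffice for every $N$.

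## 1 Introduction

Chen, Xia, Cai and Huang [1] introduced GNKR to bring Nyström subsampling to general kernels. They choose centers either uniformly or in proportion to the column norms of the kernel matrix. This leaves two difficulties.

- *Number of centers.* Both rules can miss a rare but necessary column, even for a kernel of rank two.
- *Cost of selection.* Column norms use all $n^2$ entries of the kernel matrix. Fast leverage-score methods avoid this cost by relying on positive semi-definiteness.

It is therefore natural to ask how much of a general kernel must be inspected in order to choose its centers well. Our contributions are as follows.

- *Selection algorithms.* For every bounded kernel, we find $\tilde O(N)$ centers that preserve the regularized approximation error of all targets within a factor of 6. This takes $\tilde O(\sqrt N/\lambda+N^{3/2}/\sqrt\lambda)$ adaptive evaluations or $\tilde O(N/\lambda)$ non-adaptive ones.
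- *A matching lower bound.* For some symmetric kernels of rank at most $N$, any procedure needs $\tilde\Omega(\sqrt N/\lambda)$ evaluations.
- *Generalization.* With these centers, the estimator of [1] has excess risk at most $7D(\lambda)+\tilde O(N/n)$, where $D(\lambda)$ is the approximation error.

## 2 Related Works

Learning rates for coefficient-regularized Nyström regression were developed further in [2]. GNKR can also be viewed as a random feature method, so $\tilde O(N)$ centers suffice if one can sample from the leverage distribution [3, 4]. The general-purpose implementations [5, 6] first evaluate a large pool of features on the data. Their worst-case guarantees require both the pool and the data set to have size at least $1/\lambda$.

For bounded indefinite matrices, the spectral methods of [7, 8] likewise sample about $\epsilon^{-2}$ columns and read at least $\epsilon^{-4}$ entries, with $\epsilon=\sqrt\lambda$. The indefinite Nyström method of [9] takes its columns as given, and selection from partially observed columns [10] assumes incoherence. We know of no earlier bound below $\lambda^{-2}$ under boundedness alone. For Mercer kernels, fast selection is well understood [11, 12].

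Several of our tools are borrowed. Alternating a sparse certificate with uniform halving comes from graph sparsification [13]. Reading rectangles of equal area and varying shape was used for rank testing in [14]. Our greedy scan and its determinant bound follow [15, 16]. Lemma 2 uses the sampling argument of [17, 18]. Lemma 3 combines square-root-dimension residual estimation [19] with a pilot correction as in [20]. The Gaussian indistinguishability step of the lower bound adapts [21].

## 3 Center Selection for Generalized Nyström Kernel Regression

Let $\rho$ be a distribution on $\mathcal X\times[-1,1]$, where $\mathcal X\subset\mathbb R^d$. Denote its marginal by $\rho_{\mathcal X}$, its regression function by $f_\rho$, and the squared-loss risk by $\mathcal E$. Let $K$ be measurable with $|K|\le1$, and write $K_t=K(t,\cdot)\in L^2(\rho_{\mathcal X})$.

Given centers $\bar x_1,\dots,\bar x_m$, possibly repeated, GNKR returns the function $f_{\mathbf z}=f_\alpha=\sum_j\alpha_jK_{\bar x_j}$ that minimizes
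$$\frac1n\sum_{i=1}^n(y_i-f_\alpha(x_i))^2+\lambda m\|\alpha\|_2^2 .$$

Integrating over the center variable, put $L_Kg=\int g(t)K_t\,d\rho_{\mathcal X}(t)$ and
$$T=L_KL_K^*=\mathbb E\,K_t\otimes K_t,\qquad T_m=\frac1m\sum_jK_{\bar x_j}\otimes K_{\bar x_j}.$$
The effective dimension is $\mathcal N(\lambda)=\operatorname{tr}T(T+\lambda)^{-1}\le1/\lambda$. The approximation errors before and after subsampling are
$$D(\lambda)=\min_g\{\|L_Kg-f_\rho\|^2+\lambda\|g\|^2\}=\lambda\langle f_\rho,(T+\lambda)^{-1}f_\rho\rangle,$$
$$D_m(\lambda)=\min_\alpha\{\|f_\alpha-f_\rho\|^2+\lambda m\|\alpha\|_2^2\}=\lambda\langle f_\rho,(T_m+\lambda)^{-1}f_\rho\rangle .$$

**Definition 1** *The centers are $\lambda$-faithful if $T+\lambda\preceq6(T_m+\lambda)$. Equivalently, $D_m(\lambda)\le6D(\lambda)$ for every target.*

A *selection procedure* may draw inputs from $\rho_{\mathcal X}$ and evaluate $K$. It sees no labels.

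For example, let $K=-1$ on $U\times U'$ and $K=1$ elsewhere, where $U$ and $U'$ have masses $6\lambda$ and $1/2$. For $t\in U$, the function $K_t$ is orthogonal to the constants and is an eigenfunction of $T$ with eigenvalue $6\lambda$. Faithful centers must therefore meet $U$. All column norms are equal, so both rules of [1] need $\Omega(1/\lambda)$ centers, although the rank is two.

**The algorithm.** The inputs are $\lambda,\delta\in(0,1)$ and a number $N\in[1,1/\lambda]$. For a large absolute constant $C_0$, set
$$\ell=\lceil C_0\log(2/(\lambda\delta))\rceil,\qquad \kappa=137,\qquad w=64\kappa\ell^2,\qquad M=\lceil26w^2\ell^5N\rceil .$$
The notation $\tilde O$ hides fixed powers of $\ell$, and $C$ denotes absolute constants.

For a list $A$ of vectors and a threshold $a>0$, let $S_A=\sum_{u\in A}u\otimes u$ and
$$\theta_A(v)=\langle v,(S_A+a)^{-1}v\rangle=\min_\alpha\Big\{\frac1a\Big\|v-\sum_{u\in A}\alpha_uu\Big\|^2+\|\alpha\|_2^2\Big\}.\tag{1}$$
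A sublist $A$ of $B$ is an *$a$-cover* if $\theta_A(v)\le\kappa$ for all $v\in B$. We use two routines.

- *Scan.* Start with $A$ empty and go through $B$. Append $v$ if $\theta_A(v)\ge3$, skip it if $\theta_A(v)\le1$, and do either in between. Abort the run if $|A|$ would exceed $M$. For functions on a finite set, a *lazy* scan makes each decision from $O(\ell\sqrt M/a)$ entries, using Lemma 3. It reads a function in full only when appending it.

- *Halve$(v,\mu,b_0)$.* Here $v$ is a random vector with $\|v\|\le1$. Put $\eta=\mu/(3w\ell)$ and $b_k=2^kb_0$, and let $J\ge0$ be minimal with $\eta b_J\ge1$. Let $B_J$ consist of $b_J$ independent copies of $v$. For $k=J,\dots,1$, compute an $\eta b_k$-cover $A_k$ of $B_k$, and independently form $B_{k-1}$ from $b_{k-1}$ uniform draws from $B_k$ with replacement. The output is
$$\widehat\Sigma=\frac{S_{B_0}}{b_0}+w\sum_{k=1}^J\frac{S_{A_k}}{b_k}.$$

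We run Halve$(K_t,\lambda,w\ell M)$ with $t\sim\rho_{\mathcal X}$. The centers are the points of $B_0$ together with $w$ copies of each point of each $A_k$. An $a$-cover of a list $(K_{t_1},\dots,K_{t_b})$ is computed in one of two ways.

- *Wide cover.* Draw $r=\lceil C_1\ell^3M/a\rceil$ fresh inputs, with $C_1$ as in Lemma 2. Scan the list in the empirical $L^2$ norm of these inputs.
- *Tall cover.* For $x\sim\rho_{\mathcal X}$, regard the row $z(x)=(K(t_j,x))_{j\le b}$ as a function on $\{1,\dots,b\}$ with the uniform probability measure. Run Halve$(z,a/b,1)$, computing its covers by lazy scans and reading its last remaining row in full. This gives a known $b\times b$ matrix $\widehat\Sigma'$. Scan the original list using $b\widehat\Sigma'$ as its Gram matrix in (1).

The *non-adaptive* version uses only wide covers and reads each $r\times b$ rectangle in full. The *adaptive* version uses lazy wide covers when $b\ge\sqrt{M/\eta}$, where $\eta=\lambda/(3w\ell)$, and tall covers otherwise. In both versions we make $\ell$ independent runs and return the first that does not abort. If all abort, we return one arbitrary center.

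## 4 Learning Theory Analysis

All proofs are in the supplementary material following the references.

**Theorem 1** *Suppose $\mathcal N(\lambda)\le N$. Both versions use $\tilde O(1/\lambda)$ unlabeled inputs and return $\tilde O(N)$ centers, which are $\lambda$-faithful with probability at least $1-\delta$.*

*(a) The non-adaptive version uses $\tilde O(N/\lambda)$ kernel evaluations and $\tilde O(N^2/\lambda)$ arithmetic operations.*

*(b) The adaptive version uses $\tilde O(\sqrt N/\lambda+N^{3/2}/\sqrt\lambda)$ kernel evaluations.*

The first term in (b) dominates when $N=O(\lambda^{-1/2})$. Since $\mathcal N(\lambda)\le\operatorname{tr}|L_K|/(2\sqrt\lambda)$, this covers every trace-class kernel, including differences of bounded Mercer kernels. The hypothesis $\mathcal N(\lambda)\le N$ is used only to bound the probability of aborting, so an unknown $N$ can be found by doubling.

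The next result shows that the first term is necessary.

**Theorem 2** *There is an absolute $c>0$ with the following property. Let $0<\lambda\le c$, $4\le N\le1/\lambda$ and $L=\log(1/\lambda)$. Consider any randomized adaptive selection procedure that makes at most $c\sqrt N/(\lambda L^{3/2})$ evaluations and returns at most $c/(\lambda L)$ centers. There are a finitely supported $\rho_{\mathcal X}$ and a symmetric kernel of rank at most $N$, with $|K|\le1$, for which its output fails to be $\lambda$-faithful with probability at least $1/2$. This holds even if the procedure knows $\rho_{\mathcal X}$.*

The proof shows that $\|(I-P)L_K\|^2>5\lambda$, where $P$ projects onto the span of the chosen columns. Reweighting the centers therefore cannot help. For Mercer kernels of rank $N$, leverage sampling at a level of order $\sqrt\lambda$ achieves $\|(I-P)L_K\|^2\le\lambda$ with $\tilde O(N/\sqrt\lambda)$ evaluations [12]. Indefiniteness thus has a provable polynomial cost.

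Table 1: Worst-case cost of $\lambda$-faithful centers when $N=O(\lambda^{-1/2})$.

| Rule | Centers | Evaluations |
|---|---|---|
| Uniform | $\tilde\Theta(1/\lambda)$ | $0$ |
| Column-norm [1] | $\Omega(1/\lambda)$ | $n^2$ |
| Leverage scores of a pool [5, 6] | $\tilde O(N)$ | at least $\lambda^{-2}$ |
| Theorem 1(a) | $\tilde O(N)$ | $\tilde O(N/\lambda)$ |
| Theorem 1(b) | $\tilde O(N)$ | $\tilde O(\sqrt N/\lambda)$ |
| Any rule (Theorem 2) | at most $c/(\lambda L)$ | $\tilde\Omega(\sqrt N/\lambda)$ |

We now turn to generalization. Let $\pi$ denote truncation to $[-1,1]$.

**Theorem 3** *Let $n\ge2$, $64\log(n)/n\le\lambda<1$ and $\mathcal N(\lambda)\le N$. Choose centers by either version with $\delta=1/n$, independently of the $n$ labeled samples. Then*
$$\mathbb E\big[\mathcal E(\pi(f_{\mathbf z}))-\mathcal E(f_\rho)\big]\le7D(\lambda)+\tilde O(N/n).$$

Suppose $D(\lambda)=O(\lambda^\beta)$ and $\mathcal N(\lambda)=O(\lambda^{-\gamma})$, with $\beta,\gamma\in(0,1]$ and $\beta+\gamma>1$. Taking $\lambda=n^{-1/(\beta+\gamma)}$ gives the rate $\tilde O(n^{-\beta/(\beta+\gamma)})$ with $\tilde O(n^{\gamma/(\beta+\gamma)})$ centers. Selection uses $o(n)$ inputs, which can be split off from the sample.

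For $\beta=1$, this is the rate known under ideal leverage sampling [4], and the improvement is in its cost. When $\gamma<1/2$, pool-based selection needs at least $n^{2/(1+\gamma)}$ evaluations, more than the final regression itself. The adaptive version needs $\tilde O(n^{(2+\gamma)/(2+2\gamma)})$, asymptotically less than one column of the kernel matrix.

## 5 Conclusion

For general bounded kernels with $N=O(\lambda^{-1/2})$, choosing a near-minimal faithful set of centers costs $\tilde\Theta(\sqrt N/\lambda)$ evaluations in the worst case. We have not determined the optimal cost for larger $N$ or for non-adaptive procedures. The logarithmic factors in our algorithm are large, and we make no empirical claims.

# Supplementary Material

## A Three Sampling Lemmas

We use the following Bernstein inequality [22]. Let $X_1,\dots,X_b$ be independent copies of a centered symmetric matrix $X\preceq I$ with $\mathbb EX^2\preceq\sigma^2I$ and $\operatorname{tr}\mathbb EX^2\le\sigma^2k$. Then
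$$\Pr\Big\{\lambda_{\max}\Big(\frac1b\sum_iX_i\Big)>\sqrt{\frac{2\sigma^2\ell}b}+\frac\ell{3b}\Big\}\le\frac{k\ell}{e^\ell-\ell-1}.$$
The bound is dimension-free, so it extends to trace-class operators by compression to increasing finite-dimensional subspaces.

**Lemma 1** *Let $H$ be positive and invertible, and suppose $\langle v,H^{-1}v\rangle\le1$ almost surely. Let $\Sigma=\mathbb E\,v\otimes v$, and let $B$ consist of $b$ independent copies of $v$. For $0<\epsilon\le1$ and any $\ell\ge1$, with probability at least $1-be^{-\ell}$,*
$$\Sigma\preceq(1+\epsilon)\frac{S_B}b+\frac{32\ell}{\epsilon b}H .$$

*Proof.* Put $\tau=32\ell/(\epsilon^2b)$. If $\epsilon\tau\ge1$, the claim follows from $\Sigma\preceq H$.

Otherwise let $W=(\Sigma+\tau H)^{-1/2}$ and $X=W(\Sigma-v\otimes v)W$. Since $\|Wv\|^2\le1/\tau$, we have $\mathbb EX^2\preceq W\Sigma W/\tau$. The inequality above applies with $\sigma^2=k=1/\tau$. Its deviation is at most $\epsilon/4+\epsilon/96$, and its failure probability is at most $be^{-\ell}$. Thus $\Sigma-S_B/b\preceq\frac\epsilon2(\Sigma+\tau H)$, which rearranges to the claim. ∎

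**Lemma 2** *Let $v_1,\dots,v_b$ be functions bounded by 1. Let $\|\cdot\|_r$ be the empirical norm of $r$ independent inputs, and suppose $\ell\ge\log(2br)$. With probability at least $1-\ell e^{-\ell}$, every $h=\sum_j\alpha_jv_j$ satisfies*
$$\|h\|^2\le43\|h\|_r^2+C_1\ell^3\|\alpha\|_1^2/r,$$
*where $C_1$ is an absolute constant.*

*Proof.* Normalize so that $\|\alpha\|_1=1$. Then $h$ is a convex combination of the functions $\pm v_j$. Fix $\tau\in(0,1)$, and let $g$ be the average of $s=\lceil32\ell/\tau^2\rceil$ independent draws from this combination. At each point, Hoeffding's inequality gives $\Pr\{|g-h|>\tau/4\}\le2e^{-\ell}$. Over all $\alpha$, there are at most $(2b)^s$ possible functions $g$.

Let $\hat\rho$ be the empirical measure. For any set $U$, we have $\mathbb Ee^{-r\hat\rho(U)}\le e^{-r\rho_{\mathcal X}(U)/2}$. By Markov's inequality and a union bound, with probability at least $1-e^{-\ell}$ all possible $g$ satisfy
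$$\rho_{\mathcal X}(|g|>3\tau/4)\le2\hat\rho(|g|>3\tau/4)+2(s+1)\ell/r .$$
Averaging over $g$ and using $e^{-\ell}\le1/r$ gives
$$\rho_{\mathcal X}(|h|>\tau)\le2\hat\rho(|h|>\tau/2)+C\ell^2/(\tau^2r).$$
Apply this for $\tau=2^{-i}$, $1\le i\le\ell$. The lemma then follows from the pointwise bounds
$$h^2\le4^{-\ell}+4\sum_i4^{-i}\mathbf 1\{|h|>2^{-i}\},\qquad\sum_i4^{-i}\mathbf 1\{|h|>2^{-i-1}\}\le\tfrac{16}3h^2 .\qquad∎$$

**Lemma 3** *Work in $L^2(\nu)$, where $\nu$ is the uniform probability measure on a finite set. Let $A$ be a known list of at most $M$ functions, let $|v|\le1$, and let $0<a\le2$. From $O(\ell\sqrt M/a)$ values of $v$, one can distinguish $\theta_A(v)\le1$ from $\theta_A(v)\ge3$ with error probability at most $e^{-\ell}$.*

*Proof.* Let $R=a(S_A+a)^{-1}$ and $\Pi=I-R$, and let $P$ project onto the span of $A$. Then $0\preceq\Pi\preceq P$. We estimate $F=\langle v,Rv\rangle=a\theta_A(v)$.

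Given a function $u$ and a positive density $q$, draw $x_1,\dots,x_s$ independently from $q\nu$ and define $\hat u$ by
$$\langle\hat u,\phi\rangle=\frac1s\sum_i\frac{u(x_i)\phi(x_i)}{q(x_i)}.$$
This estimator is unbiased, with covariance at most $s^{-1}\sup(u^2/q)\,I$.

First form $\hat v$ with $q=1$. Let $v_0$ be the projection of $P\hat v$ onto the unit ball, and put $u=v-v_0$. Since $Pv$ lies in that ball and $I-P\preceq R$,
$$\mathbb E\|u\|^2\le\|(I-P)v\|^2+\mathbb E\|P(\hat v-v)\|^2\le F+M/s .$$

Next take $q=(1+v_0^2)/(1+\|v_0\|^2)$, so that $u^2/q\le4$. Form two conditionally independent estimators $\hat u=u+\xi$ and $\hat u'=u+\xi'$, and set
$$\hat F=\langle\hat u,u\rangle-\langle\hat u,\Pi\hat u'\rangle+2\langle\hat u,Rv_0\rangle+\langle v_0,Rv_0\rangle .$$
The first term needs $u$ only at sampled points, so $\hat F$ uses $3s$ values of $v$ in total. Expanding,
$$\hat F-F=\langle\xi,2Rv-Ru\rangle-\langle\xi',\Pi u\rangle-\langle\xi,\Pi\xi'\rangle .$$
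Given $v_0$, these three terms are centered and uncorrelated. Using $\|Rv\|^2\le F$ and $\operatorname{tr}\Pi^2\le M$, we obtain
$$\mathbb E(\hat F-F)^2\le\frac4s\big(8F+3\mathbb E\|u\|^2\big)+\frac{16M}{s^2}\le\frac{44F}s+\frac{28M}{s^2}.$$

For $s=\lceil C\sqrt M/a\rceil$, Chebyshev's inequality gives $|\hat F-F|\le(a+F)/8$ with probability at least $3/4$. Take the median of $O(\ell)$ independent repetitions and compare it with $2a$. ∎

## B Proof of Theorem 1

Write $\eta=\lambda/(3w\ell)$ for the parameter of the outer call to Halve. Every inner call has parameter $\eta'=\eta/(3w\ell)$. By the minimality of $J$, every threshold $a$ is less than 2.

All list sizes, and the total number of uses of Lemmas 1–3 over all runs, are bounded by a fixed polynomial in $\ell/\lambda$. For large $C_0$, it follows that
$$\ell\ge\max\{J+1,\ \log(2br),\ 1+\log(1+1/\eta')\}$$
in every call, and that the failure probabilities of the lemmas sum to at most $\delta/2$. Steps 1–3 assume that none of these failures occurs.

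**Step 1: halving.** Consider a call whose sublists $A_k$ are valid covers. Write $\Sigma=\mathbb E\,v\otimes v$ and $\Sigma_k=S_{B_k}/b_k$. Apply Lemma 1 with $\epsilon=1/\ell$, first with $H=I$, and then conditionally on $(B_k,A_k)$ with $H=\kappa(S_{A_k}+\eta b_k)$. This gives
$$\Sigma\preceq(1+\tfrac1\ell)\Sigma_J+w\eta,\qquad\Sigma_k\preceq(1+\tfrac1\ell)\Sigma_{k-1}+w\Big(\frac{S_{A_k}}{b_k}+\eta\Big),$$
with $\eta'$ in place of $\eta$ for an inner call. Since $(1+1/\ell)^{J+1}\le3$, iteration yields
$$\Sigma\preceq3\widehat\Sigma+\mu .\tag{2}$$

**Step 2: validity of the covers.** Scores decrease as $A$ grows, and members of $A$ have score at most 1. Hence a completed scan leaves every score at most 3 in the norm it used. In particular, the scans inside an inner call produce valid covers.

For a wide cover, let $\alpha$ attain (1) in the empirical norm. Then $\|\alpha\|_2^2\le3$, so the coefficients of $v-\sum\alpha_uu$ have squared $\ell_1$ norm at most $(1+\sqrt{3M})^2\le8M$. By Lemma 2, the score in $L^2(\rho_{\mathcal X})$ is at most $43\cdot3+8=\kappa$.

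For a tall cover, let $G$ be the true Gram matrix of the $b$ columns. The second moment operator of $z$ is $G/b$, so (2) gives $G\preceq3b\widehat\Sigma'+aI$. For $v\notin A$, let $\alpha$ attain (1) for the Gram matrix $b\widehat\Sigma'$. Let $\zeta$ be the coefficient vector of $v-\sum\alpha_uu$, so that $\|\zeta\|_2^2=1+\|\alpha\|_2^2$. The true score is at most
$$\frac{\zeta^\top G\zeta}a+\|\alpha\|_2^2\le\frac{3\zeta^\top b\widehat\Sigma'\zeta}a+1+2\|\alpha\|_2^2\le10\le\kappa .$$

**Step 3: faithfulness.** A completed run returns
$$m=b_0+w\sum_k|A_k|\le2b_0=\tilde O(N)$$
centers. Moreover, $\widehat\Sigma\preceq(m/b_0)T_m\preceq2T_m$. By (2), $T\preceq6T_m+\lambda$, so the centers are $\lambda$-faithful.

**Step 4: the probability of aborting.** In a scan whose decisions are correct, each appended vector at least doubles $\det(I+S_A/a)$. Thus
$$|A|\le\log_2\det(I+\widehat G/a),$$
where $\widehat G$ is the Gram matrix used for the whole list.

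All lists of inputs can be drawn in advance. Each member has law $\rho_{\mathcal X}$, and the row lists are independent of the column lists. For a row list of size $r$ and a column list of size $b$, let $Q$ be the corresponding $r\times b$ kernel submatrix divided by $\sqrt{rb}$. The determinants that occur are bounded as follows:

- by $\det(I+Q^\top Q/\eta)$ for a wide scan;
- by $\det(I+Q^\top Q/\eta')$ for a scan inside an inner call;
- by $\det(I+\frac w\eta\sum_kQ_k^\top Q_k)$ for the last scan of a tall cover, where the sum is over its at most $\ell$ row lists.

Now apply Jensen's inequality to the concave function $\log\det$. Average first over the rows, using $\mathbb E[Q^\top Q\mid\text{columns}]=G/b$. Then use $\det(I+X^*X)=\det(I+XX^*)$ and average over the columns. In all three cases, the expected logarithm is at most $\log\det(I+T/\eta')$.

Since $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$ and $\|T\|\le1$,
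$$\log\det(I+T/\eta')\le\ell\,\mathcal N(\eta')\le\ell\,\frac\lambda{\eta'}\,\mathcal N(\lambda)\le9w^2\ell^3N .$$
A run has at most $\ell^2$ scans. By Markov's inequality and the choice of $M$, the probability that any of its determinant bounds exceeds $2^M$ is at most $1/2$. This happens in all runs with probability at most $2^{-\ell}\le\delta/2$. Together with Step 3, this proves the stated success probability.

**Step 5: cost.** Consider an outer list of size $b\ge M$, with threshold $a=\eta b$. A wide cover uses $r=\tilde O(M/(\eta b))=\tilde O(1/\lambda)$ inputs, and a tall cover uses at most $2/\eta'$. The initial list has size at most $\max\{b_0,2/\eta\}$. Hence $\tilde O(1/\lambda)$ inputs are used in total.

Reading a whole rectangle costs $rb=\tilde O(M/\eta)$ evaluations, at positions independent of $K$. With an incrementally updated Cholesky factor, each score costs $O(rM+M^2)$ operations. This proves (a).

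For (b), a lazy wide cover spends $\tilde O(b\sqrt M/a)=\tilde O(\sqrt M/\eta)$ evaluations on decisions. It spends at most $Mr=\tilde O(M^2/(\eta b))$ on appended columns. Likewise, each inner scan of a tall cover spends $\tilde O(\sqrt M/\eta')$ on decisions and at most $Mb$ on appended rows. The last scan of a tall cover needs no evaluations. Switching at $b=\sqrt{M/\eta}$ therefore bounds the cost of every cover by
$$\tilde O\big(\sqrt M/\eta+M^{3/2}/\sqrt\eta\big).$$
Summing over levels and runs proves (b). ∎

## C Proof of Theorem 2

**The kernels.** Let $p$ be the largest power of two with $2p\le N$. Let $b=\lfloor c_2/(\lambda L)\rfloor$, where $c_2$ is a small constant fixed below. Take $\mathcal X$ to be the disjoint union of $b$ column indices and $p$ row indices. Each part has mass $1/2$, spread uniformly.

For a $p\times b$ array $Z$, put
$$K(j,i)=K(i,j)=\pi\big(Z_{ij}/\sqrt{12L}\big)$$
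between the two parts, and put $K=0$ within each part. This kernel is symmetric, is bounded by 1, and has rank at most $2p\le N$.

Let $H$ be the normalized Sylvester–Hadamard matrix of order $p$. It is symmetric and orthogonal, with entries $\pm p^{-1/2}$ and trace zero. The Gaussian law with mean zero and covariance $I+H$ is therefore supported on a subspace $V$ of dimension $p/2$.

Choose a column index $j^*$ uniformly. Under $\mathbb P_0$, all columns of $Z$ are independent with this law. Under $\mathbb P_1$, column $j^*$ is instead an independent standard Gaussian vector.

**A few entries do not reveal the special column.** Put $k=\lfloor c_1\sqrt{p/\log p}\rfloor$, with $c_1$ small enough that $k\le\sqrt p/4$. Stop the procedure just before it reads a $(k+1)$-st distinct entry of column $j^*$. We claim that the stopped record, together with $j^*$, has total variation distance at most $0.05$ under the two laws. This is clear for $k=0$, so assume $k\ge1$, and hence $p\ge16$.

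Condition on $j^*$, the other columns, and the procedure's randomness. Suppose that the coordinates $S$ of column $j^*$ have been read, with $|S|\le k$. Since $\|H_{SS}\|\le1/4$, under $\mathbb P_0$ the conditional variance of an unread coordinate $i$ has dropped by
$$H_{iS}(I+H_{SS})^{-1}H_{Si}\le2k/p .\tag{3}$$
That variance $\sigma_i^2$ consequently satisfies $|\sigma_i^2-1|\le2/\sqrt p\le1/2$.

Let $\mu_i$ be the conditional mean of coordinate $i$, frozen just before $i$ is read. It is a martingale with conditionally Gaussian increments. By (3), their conditional variances sum to at most $2k/p$. Thus $\mathbb E_0e^{t\mu_i}\le e^{t^2k/p}$ at every step, and so
$$\mathbb E_0\max_i\mu_i^2\le Ck\log(p)/p .$$

Under $\mathbb P_1$, each new entry is standard Gaussian. Reading coordinate $i$ therefore contributes
$$\tfrac12\big(\mu_i^2+\sigma_i^2-1-\log\sigma_i^2\big)\le\tfrac12\mu_i^2+2/p$$
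to the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$ of the stopped records. By the chain rule, the total is at most $Ck^2\log(p)/p\le Cc_1^2$. Pinsker's inequality proves the claim for small $c_1$.

**The special column is missed.** Suppose the procedure makes at most $q$ evaluations and returns at most $m$ centers. Under $\mathbb P_0$, the index $j^*$ is independent of its run. The probability that $j^*$ is returned or read more than $k$ times is therefore at most
$$\frac mb+\frac q{b(k+1)}.$$
We have $b\ge c_2/(2\lambda L)$ and $k+1\ge c_1\sqrt{N/(4L)}$. This probability is thus at most $0.1$ when $c$ is small relative to $c_1$ and $c_2$. It follows that, under $\mathbb P_1$, the output omits $j^*$ with probability at least $0.85$.

**Missing it violates faithfulness.** Every entry of $Z$ has variance at most 2. The probability that any entry is truncated is at most $2bp\,e^{-3L}\le2\lambda\le0.05$.

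Let $u$ be the component of column $j^*$ orthogonal to $V$. Under $\mathbb P_1$, the quantity $\|u\|_2^2$ has the $\chi^2_{p/2}$ law. Hence $\|u\|_2^2\ge c_3p$ with probability at least $0.95$, for an absolute $c_3>0$.

With probability at least $0.75$, the index $j^*$ is omitted, no entry is truncated, and $\|u\|_2^2\ge c_3p$. On this event, let $\phi$ be the unit vector of $L^2(\rho_{\mathcal X})$ that is supported on the row indices and proportional to $u$. It is orthogonal to $K_t$ for every $t\ne j^*$. Therefore $T_m\phi=0$, whereas
$$\langle\phi,T\phi\rangle=\frac1{2b}\cdot\frac{\|u\|_2^2}{24pL}\ge\frac{c_3}{48bL}>5\lambda$$
once $c_2<c_3/240$. This violates Definition 1. Averaging over $\mathbb P_1$ yields a fixed kernel on which the procedure fails with probability at least $1/2$. ∎

## D Proof of Theorem 3

Condition on faithful centers, and put $\phi(x)=m^{-1/2}(K(\bar x_j,x))_{j\le m}$. Then $\|\phi\|_2\le1$. In the variable $\omega=\sqrt m\,\alpha$, GNKR is ridge regression on $\phi$ with penalty $\lambda\|\omega\|_2^2$.

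Let $\Sigma$ and $\Sigma_n$ be the population and empirical second moments of $\phi$. Apply Lemma 1 with $H=I$, $\epsilon=1$ and $2\log n$ in place of $\ell$. With probability at least $1-1/n$,
$$\Sigma+\lambda\preceq2(\Sigma_n+\lambda).\tag{4}$$

Let $\omega_*$ be the population ridge minimizer and $f_*$ its prediction function, so that $\|f_*-f_\rho\|^2\le D_m(\lambda)$. The empirical minimizer satisfies $\hat\omega-\omega_*=(\Sigma_n+\lambda)^{-1}\zeta$, where
$$\zeta=\frac1n\sum_i(y_i-f_*(x_i))\phi(x_i)-\lambda\omega_*$$
has mean zero. Expanding the regularized population risk about $\omega_*$ gives, on the event (4),
$$\|f_{\mathbf z}-f_\rho\|^2\le D_m(\lambda)+\|(\Sigma+\lambda)^{1/2}(\hat\omega-\omega_*)\|_2^2\le D_m(\lambda)+4\|(\Sigma+\lambda)^{-1/2}\zeta\|_2^2 .$$

The quantity $\phi^\top(\Sigma+\lambda)^{-1}\phi$ is at most $1/\lambda$ and has mean at most $m$. Also, $\mathbb E[(y-f_*(x))^2\mid x]\le1+(f_\rho(x)-f_*(x))^2$. Hence
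$$\mathbb E\|(\Sigma+\lambda)^{-1/2}\zeta\|_2^2\le\frac mn+\frac{D_m(\lambda)}{n\lambda}.$$

Truncation does not increase the excess risk, and bounds it by 4. Adding the two failure events, each of probability at most $1/n$, gives
$$\mathbb E\big[\mathcal E(\pi(f_{\mathbf z}))-\mathcal E(f_\rho)\big]\le6\Big(1+\frac4{n\lambda}\Big)D(\lambda)+\frac{4\,\mathbb Em+8}n\le7D(\lambda)+\tilde O(N/n).\qquad∎$$
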